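# Advice to Agents with Restrictions: A Short Proof of the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent competing for a resource may relax some of her restrictions, within a budget, to improve her chance of appearing in a uniformly random maximum matching. Suppose all restrictions cost the same and each way of making a resource compatible removes a single restriction. A theorem of Trabelsi, Adiga, Kraus and Ravi states that the greedy algorithm, given an oracle for the matching probability, then obtains at least a $(1-1/e)$ fraction of the optimal benefit. We give a short, self-contained proof. One random list of matchings turns the matching probability into the probability of a union of events, and the guarantee follows from the union bound. The proof counts no matchings, has no case distinction on their size, and invokes no theorem on submodular functions.

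## 1 Introduction

When classrooms are assigned to courses, an instructor who accepts few rooms risks getting none. Trabelsi et al. [7] model such situations by a bipartite graph of **agents** and **resources**, in which a Principal selects a maximum matching at random. One agent may pay to remove some of her **restrictions**, thereby adding edges at her node. The Principal must tell her which ones to remove.

The main approximation result of [7] is its Theorem 2. It gives the greedy algorithm a guarantee of $1-1/e$ for *Multi-Choice-Single-Restriction* instances (defined in Section 2), assuming equal costs, a uniformly chosen maximum matching and a probability oracle. Our purpose is to prove this theorem more simply. The idea is visible in a small case.

**Example:** There are two rooms, and each is the only option of one rival course. Our instructor can make room $i$ acceptable by removing restriction $r_i$. With both restrictions removed there are three maximum matchings: $M_0$, which leaves her out, and $M_1,M_2$, where $M_i$ gives her room $i$. Shuffle these once, and let the Principal take the first one that is available. If she removes only $r_i$, she gets a room exactly when $M_i$ precedes $M_0$. If she removes both, she gets a room exactly when at least one of these two events occurs.

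**Summary of contributions.**

*1. A short proof of the greedy guarantee.* In every Multi-Choice-Single-Restriction instance with uniform selection, a union of relaxations corresponds to a union of events, as in the example (Lemma 1). With equal costs and an oracle, the factor $1-1/e$ follows directly for the *gain* in probability (Theorem 2). The same proof applies whenever the Principal breaks ties by a random ranking of matchings that does not depend on the relaxation (Corollary 1).

*2. Tightness.* As a complement, we pad the NP-hardness reduction of [7]. This shows that, under the assumptions of Theorem 2, no polynomial-time algorithm achieves a larger constant for the gain unless $\mathbf P=\mathbf{NP}$ (Theorem 1).

**Related work.** The only earlier proof of the theorem that we know is the one in [7]. It has four steps.

1. It sets aside the scenario in which a relaxation enlarges the maximum matching. That scenario is detected, without an oracle, through the Dulmage–Mendelsohn decomposition.
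2. In the other scenario, it shows that the number of new maximum matchings is submodular, by sorting resources into four classes.
3. It applies the theorem of Nemhauser, Wolsey and Fisher [6] to that number.
4. It converts the bound on counts into a bound on probabilities.

Our lemma replaces steps 1, 2 and 4, and we carry out the greedy analysis of step 3 in full. The final calculation in [7] compares matching probabilities, whereas the benefit is defined there as their increase. The bound on the increase is stronger. It can be recovered from the counts by a different calculation, but it is what our argument gives directly.

The technique comes from the theory of discrete choice, where the representation of choices by random rankings goes back to Block and Marschak [2]. The closest result is due to Berbeglia and Joret [1, Lemma 4.2]. They show, one ranking at a time, that the probability of a purchase is submodular in the set of products offered. Farias et al. [3] use this property for greedy selection of offer sets. Kempe et al. [5] likewise fix all random choices in advance in their analysis of influence maximization. The greedy recurrence that we use is the standard one from [6]. Our contribution is to apply these ideas to matching advice: matchings act as products, and the first matching that omits the agent acts as the option of buying nothing. Later work by Trabelsi et al. [8] advises several agents and has a different objective, the size of the allocation.

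**Note:** The whole proof of the greedy guarantee is in Section 4, and it needs only the definitions of Section 2. The appendix concerns tightness alone.

## 2 The Matching Advice Framework

### 2.1 Graphs and Problem Formulation

**Compatibility and restrictions.** Let $G(\mathbb X,\mathbb Y,E)$ be a finite bipartite graph whose edges join agents in $\mathbb X$ to compatible resources in $\mathbb Y$. The agent $x^*$ who asks for advice has a finite set $R$ of restrictions. Her *incompatibility set* $\Gamma$ consists of pairs $(y,R')$, where $y$ is a resource not adjacent to $x^*$ and $R'\subseteq R$ is a minimal set whose removal makes $y$ acceptable.

For $A\subseteq R$, the graph $G_A$ is obtained from $G$ by adding the edge $\{x^*,y\}$ whenever some $(y,R')\in\Gamma$ has $R'\subseteq A$. Thus $G_\varnothing=G$, and every $G_A$ is a subgraph of $G_R$. We regard matchings as sets of edges.

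**The probability gain.** Let $p(A)$ be the probability that a uniformly random maximum matching of $G_A$ matches $x^*$. The *gain*, or *benefit*, of $A$ is
$$g(A)=p(A)-p(\varnothing).$$
A *probability oracle* returns $p(A)$ on input $A$.

**Problem MatchingAdvice.**

*Given:* $G$, $x^*$, $R$, $\Gamma$, a positive cost for each restriction, and a budget $\beta\ge0$.

*Requirement:* A set $A\subseteq R$ that maximizes $g(A)$ among the sets of total cost at most $\beta$.

### 2.2 Incompatibility Type

An instance is **Multi-Choice-Single-Restriction** (Multi-C-Single-R) if $|R'|=1$ for all $(y,R')\in\Gamma$. A resource may occur in several pairs. In such an instance,
$$G_{A\cup B}=G_A\cup G_B\qquad\text{for all }A,B\subseteq R. \tag{1}$$

## 3 Hardness Result

The Multi-C-Single-R case is NP-hard [7, Theorem 1]. A small change to that reduction also limits how well the gain can be approximated.

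**Theorem 1.** *Fix $\varepsilon>0$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm, even with a probability oracle, finds a feasible set with at least $1-1/e+\varepsilon$ times the optimal gain on all Multi-C-Single-R instances with unit costs.*

**Proof (Idea):** In the reduction of [7] from Max-Coverage, give $x^*$ many compatible resources at the outset. Her gain becomes nearly proportional to the number of covered elements, so Feige's theorem [4] applies. The full proof is in Appendix A. $\square$

## 4 The Greedy Algorithm

### 4.1 One Random List for All Relaxations

**Lemma 1.** *For every Multi-C-Single-R instance there are events $W_A$, $A\subseteq R$, on a common probability space, such that*
$$\Pr[W_A]=p(A)\qquad\text{and}\qquad W_{A\cup B}=W_A\cup W_B\qquad\text{for all }A,B\subseteq R.$$

**Proof.** List all matchings of $G_R$ from largest to smallest, putting those of equal size in uniformly random order. The first listed matching that lies in $G_A$ is a maximum matching of $G_A$, and by symmetry it is uniformly distributed among these. Let $W_A$ be the event that it matches $x^*$. Then $\Pr[W_A]=p(A)$.

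Let $M_0$ be the first listed matching that leaves $x^*$ unmatched; it exists because the empty matching is listed. It lies in every $G_A$, and all matchings before it match $x^*$. Hence
$$W_A\text{ occurs}\iff G_A\text{ contains a matching listed before }M_0 .$$
A listed matching has at most one edge at $x^*$, and so at most one edge outside $G$. By (1), it therefore lies in $G_{A\cup B}$ if and only if it lies in $G_A$ or in $G_B$. Thus $W_{A\cup B}=W_A\cup W_B$. $\blacksquare$

### 4.2 The Performance Guarantee

When every restriction costs $c$, the feasible sets are those with at most $k=\min\{|R|,\lfloor\beta/c\rfloor\}$ elements. The following is Algorithm 2 of [7], which is written there with $c=1$ and $k=\beta$.

> **Algorithm 1: Greedy relaxation**
>
> **Input:** The set $R$, the bound $k$ and a probability oracle.
> **Output:** A set of $k$ restrictions.
>
> 1. Set $A_0=\varnothing$.
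> 2. For $i=0,\dots,k-1$, choose $r\in R\setminus A_i$ maximizing $p(A_i\cup\{r\})$, breaking ties arbitrarily, and set $A_{i+1}=A_i\cup\{r\}$.
> 3. Return $A_k$.

**Theorem 2** (Trabelsi et al. [7, Theorem 2]). *Take a Multi-C-Single-R instance with equal costs in which the maximum matching is chosen uniformly, and let $O$ be an optimal solution. Given a probability oracle, Algorithm 1 returns a set $A_k$ of cost at most $\beta$ with*
$$g(A_k)\ge(1-1/e)\,g(O).$$

**Proof.** The set $A_k$ is feasible by the choice of $k$. If $k=0$, then $A_k=O=\varnothing$, so assume $k\ge1$. Put $\delta_i=p(O)-p(A_i)$. Fix $i<k$ and write $A=A_i$.

By Lemma 1, each $W_{A\cup\{r\}}$ contains $W_A$, and
$$W_O\subseteq W_{A\cup O}=W_A\cup\bigcup_{r\in O\setminus A}\bigl(W_{A\cup\{r\}}\setminus W_A\bigr).$$
The union bound gives
$$\delta_i\le\sum_{r\in O\setminus A}\bigl(p(A\cup\{r\})-p(A)\bigr)\le k\,(\delta_i-\delta_{i+1}).$$
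The second inequality holds because the sum has at most $k$ terms, and none exceeds the greedy increase $p(A_{i+1})-p(A_i)=\delta_i-\delta_{i+1}\ge0$.

Therefore $\delta_{i+1}\le(1-1/k)\,\delta_i$. Since $\delta_0=g(O)\ge0$,
$$g(A_k)=\delta_0-\delta_k\ge\bigl(1-(1-1/k)^k\bigr)\,g(O)\ge(1-1/e)\,g(O).\qquad\blacksquare$$

Adding $p(\varnothing)\ge0$ to both sides also yields $p(A_k)\ge(1-1/e)\,p(O)$, the inequality displayed in the appendix of [7].

### 4.3 Other Selection Rules

Say that the Principal uses a *ranking rule* if it does the following. It lists the matchings of $G_R$ from largest to smallest, drawing the list from any distribution that does not depend on $A$. It then selects the first matching that lies in $G_A$.

One example is to draw a random priority order on the agents and compare matchings of equal size lexicographically by the agents they match, with remaining ties broken in a fixed order.

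**Corollary 1.** *For Multi-C-Single-R instances with equal costs, Theorem 2 holds under every ranking rule, with $p$, $g$ and the oracle defined by that rule.*

**Proof.** Uniformity of the list was used only to show that $\Pr[W_A]=p(A)$. For the list drawn by a ranking rule, this equality is the definition of $p$. $\blacksquare$

## 5 Limitations and Future Work

Like the original theorem, ours assumes an exact oracle, and we do not address how to implement it.

Lemma 1 needs the single-restriction hypothesis. Suppose $x^*$ is the only agent and the only resource requires the removal of both $r_1$ and $r_2$. Then $p(\{r_1\})=p(\{r_2\})=0$ while $p(\{r_1,r_2\})=1$, so no events as in the lemma exist.

The experiments of [7] select a matching by running the Hopcroft–Karp algorithm on randomly permuted agents. We do not claim that this procedure is a ranking rule. It would be useful to know which of its implementations satisfy the greedy guarantee.

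## Appendix

### A Additional Material for Section 3

An instance of Max-Coverage consists of subsets $F_1,\dots,F_m$ of an $n$-element set $U$ and an integer $q$. The goal is to choose at most $q$ of the subsets so that their union is as large as possible. Feige [4] proved that, for every fixed $\eta>0$, no polynomial-time algorithm approximates this problem within a factor $1-1/e+\eta$ unless $\mathbf P=\mathbf{NP}$.

**Proof of Theorem 1.** Take a Max-Coverage instance with optimum $t^*$. We may assume $t^*\ge1$. Put $L=\lceil 2n/\varepsilon\rceil$ and build the following instance; the choice $L=0$ would give the construction of [7].

1. The resources are the elements of $U$ together with $L$ extra resources. Each resource has a private agent who is compatible with it alone.
2. A further agent $x^*$ is initially compatible with exactly the $L$ extra resources.
3. She has restrictions $r_1,\dots,r_m$ of unit cost and budget $q$, and $\Gamma=\{(u,\{r_j\}):u\in F_j\}$.

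Suppose the subsets corresponding to $A\subseteq R$ cover $t$ elements. Then $x^*$ has $L+t$ neighbors in $G_A$. Every maximum matching uses all resources. Exactly one of them omits $x^*$, and for each of her neighbors exactly one assigns that neighbor to her. Hence
$$p(A)=\frac{L+t}{L+t+1},\qquad g(A)=\frac{t}{(L+1)(L+t+1)}.$$
In particular, oracle queries can be answered in polynomial time.

The gain is strictly increasing in $t$, so an optimal set $O$ covers $t^*$ elements. For feasible $A$ we have $t\le t^*\le n$, and thus
$$\frac{g(A)}{g(O)}=\frac{t}{t^*}\cdot\frac{L+t^*+1}{L+t+1}\le\frac t{t^*}\Bigl(1+\frac nL\Bigr)\le\frac t{t^*}+\frac\varepsilon2 .$$
An algorithm with ratio $1-1/e+\varepsilon$ for the gain would therefore approximate Max-Coverage within $1-1/e+\varepsilon/2$. By Feige's theorem, this implies $\mathbf P=\mathbf{NP}$. $\blacksquare$
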